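# Jamming and power-law convergence of robust approximate gradient sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** The robust approximate gradient sampling (RAGS) algorithm of Hare and Nutini minimizes a finite max function on $\mathbb R^n$ without derivatives. After each line search, it replaces its sampling radius by the radius of the random sample just drawn. We ask how this update affects convergence, for the version with simplex gradients, the robust radius test and plain backtracking steps. With step halving, we give a maximum of two affine functions on which, from almost every starting point, the iterates converge with probability one to a nonstationary point. We then study sufficiently small multiples of a maximum of two smooth convex functions with a nondegenerate minimizer on a strictly curved ridge, starting near the minimizer and close to the ridge. For fine backtracking, there is an explicit interval such that the algorithm almost surely jams if $1/n^2$ lies above it, and has error between two explicit negative powers of the iteration count if $1/n^2$ lies below it. Randomly shifting the trial steps closes the interval to a point. With step halving in the plane, the error lies between two negative powers for almost every small multiple. Deleting the update removes the jamming in the affine example and gives linear convergence on the curved ridges.

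**Keywords** Derivative-free optimization · Minimax problems · Gradient sampling · Sampling radius · Rate of convergence

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\max\{f_i(x): i=1,\dots,N\},$$

in which the $f_i$ are smooth but only their values are available. The RAGS algorithm of Hare and Nutini [6] draws a random sample from a ball of radius $\Delta^k$ around the iterate $x^k$. It approximates the gradient of every function active somewhere on the sample, and searches opposite to the shortest convex combination of these approximations. The sample is meant to reveal nearby ridges of $f$. This guards against *jamming*, that is, convergence to a nonstationary point.

One instruction distinguishes RAGS from the gradient sampling methods on which it is modelled. After each line search, the radius is reset to the distance from $x^k$ to the farthest sample point. With simplex gradients this reduces the radius by a fraction of only about $1/n^2$. We ask whether the instruction is harmless, and what rate of convergence it produces.

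Jamming of steepest descent is classical [14]. Asl and Overton [1] showed that it occurs with Armijo–Wolfe steps on a maximum of two affine functions, and our first example is an asymmetric version of theirs. The gradient sampling algorithm of Burke, Lewis and Overton [3] avoids jamming with probability one; see [9] and the survey [2]. So does Kiwiel's derivative-free version [10]. For RAGS, stationarity of cluster points is established in [6, Theorem 3.5] under the hypothesis that the step lengths are bounded away from zero. Removing that hypothesis is proposed there as future work, and no rate is given.

The known local rates for related methods are fast. In 2017, Helou, Santos and Simões [7] obtained linear decrease for gradient sampling on finite max functions, at iterations with suitable samples. In 2022, Davis and Jiang [4] gave a nearly linearly convergent method that combines steps normal and tangent to the ridge. Kong and Lewis [11] related such rates to a growth condition, which they verified for nondegenerate max functions. In 2026, Lewis and Pirani [12] extended this analysis and observed slow convergence on examples where the condition fails.

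We show that the radius update can cause jamming or slow convergence on nondegenerate problems. For the version of RAGS specified in Sect. 2, the following hold with probability one.

1. With step halving, RAGS jams on a maximum of two affine functions, from almost every starting point (Theorem 3.2). The step length hypothesis of [6] therefore cannot simply be deleted.
2. Take a sufficiently small multiple of a convex two-function problem with a strictly curved ridge (Assumption 4.1), and start near the minimizer and close to the ridge. With fine backtracking, RAGS jams if $1/n^2$ exceeds one explicit constant. If $1/n^2$ is below a second, the error lies between two explicit negative powers of $k$ (Theorem 4.7). With randomly shifted trial steps the two constants coincide, and the exponent is exact if the reduced Hessian is a multiple of the identity (Corollary 4.9).
3. In the same setting, with step halving and $n=2$, the error lies between two negative powers of $k$ for almost every small multiple (Theorems 4.10 and 4.11).

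To our knowledge, this behaviour has not been described before. Its mechanism is as follows. The radius decays like $e^{-k/n^2}$. A step along a curved ridge reduces the error by a constant factor, but leaves the ridge by a second-order amount, as in the Maratos effect [13]. The iterates must then zigzag back, at some geometric rate $e^{-\rho}$, until the shrinking ball meets the ridge again. If the steps along the ridge occur at iterations $k_j$, then

$$\rho\,(k_{j+1}-k_j)\approx k_{j+1}/n^2 .$$

Thus $k_j$ grows geometrically if $\rho>1/n^2$, and the ridge is eventually lost if $\rho<1/n^2$.

Section 2 states the algorithm and computes the decay of the radius. Section 3 treats the affine example and Sect. 4 treats curved ridges. Section 5 shows that the failures disappear when the update is deleted, and Sect. 6 concludes.

## 2 Robust approximate gradient sampling algorithm

Throughout, $n\ge2$ and each $\nabla f_i$ is Lipschitz on $\mathbb R^n$ with constant $L$. The **active set** at $x$ is $A(x)=\{i:f_i(x)=f(x)\}$, and the **robust active set** of a finite set $Y$ is $A(Y)=\bigcup_{y\in Y}A(y)$. A point $x$ is **stationary** if $0\in\operatorname{conv}\{\nabla f_i(x)\}_{i\in A(x)}$.

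For a square matrix $Z=[z^1,\dots,z^n]$, put $r(Z)=\max_j|z^j|$, and let

$$\mathcal Z=\{Z \text{ invertible}:\ r(Z)\le1,\ \ r(Z)\|Z^{-1}\|<n\}.$$

The procedure of [6, Sect. 4.1.2], which samples the ball until the simplex is well poised, produces the uniform distribution on $\mathcal Z$.

### 2.1 Algorithm—RAGS

**Conceptual Algorithm: [RAGS with simplex gradients]**

0. INITIALIZE: Choose $x^0$, $\Delta^0>0$, $\mu^0>0$ and $\theta,\eta,\gamma\in(0,1)$. Set $k=0$.

1. SAMPLE: Draw $Z^k=[z^1,\dots,z^n]$ uniformly from $\mathcal Z$, independently of the past. Put $Y=\{x^k,x^k+\Delta^kz^1,\dots,x^k+\Delta^kz^n\}$. Let $g_i$ be the gradient of the affine interpolant of $f_i$ on $Y$.

2. GENERATE SEARCH DIRECTION: Put $d^k=-\operatorname{Proj}(0\,|\operatorname{conv}\{g_i\}_{i\in A(Y)})$ and test
$$\Delta^k\le\mu^k|d^k|.\tag{1}$$
If (1) fails, take a **null step**: keep $x^k$ and $\mu^k$, set $\Delta^{k+1}=\theta\mu^k|d^k|$ (or $\theta\Delta^k$ if $d^k=0$), increase $k$ and go to Step 1.

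3. LINE SEARCH: Let $t^k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
$$f(x^k+td^k)<f(x^k)-\eta t|d^k|^2,\tag{2}$$
and set $x^{k+1}=x^k+t^kd^k$, $\mu^{k+1}=\mu^k$. If there is no such $t$, keep $x^k$ and halve $\mu^k$.

4. UPDATE AND LOOP: Set $\Delta^{k+1}=\max_{y\in Y}|y-x^k|=r(Z^k)\Delta^k$, increase $k$ and go to Step 1.

This is the algorithm of [6, Sect. 3.1], with the robust direction used throughout Step 2 (see [6, Sect. 3.3]). As our questions are asymptotic, the stopping tolerance and minimum step length are zero. The original also permits moving to any point at least as good as $x^k+t^kd^k$; we consider that option only in Remark 3.3.

The simplex gradient error bound ([8, Lemma 6.2.1], [6, Theorem 4.1]) gives $|g_i-\nabla f_i(x^k)|\le K\Delta^k$, where $K=\frac12Ln^{3/2}$. The projection gives $\langle g_i,d^k\rangle\le-|d^k|^2$ for $i\in A(Y)$. Dropping superscripts, we obtain

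$$f_i(x+td)\le f(x)-t|d|^2+tK\Delta|d|+\tfrac12Lt^2|d|^2\qquad(i\in A(Y),\ t\geq 0).\tag{3}$$

### 2.2 The sampling radius

Put $\omega=1/n^2$.

**Lemma 2.1** *There is $\omega'=\omega'(n,\theta)>0$ such that, almost surely, $\Delta^k\le e^{-\omega'k}$ for all large $k$. Almost surely, if there are only finitely many null steps, then*

$$\log\Delta^k=-\omega k+o(k).\tag{4}$$

*Proof* The condition $r(Z)\|Z^{-1}\|<n$ is invariant under scaling in $\mathbb R^{n\times n}$. Hence $\mathbb P(r(Z^k)\le s)=s^{n^2}$ for $0\le s\le1$, and the variables $-\log r(Z^k)$ are independent and exponential with mean $\omega$. Every iteration satisfies $\Delta^{k+1}\le\max\{\theta,r(Z^k)\}\Delta^k$. Both claims follow from the strong law of large numbers. □

For a unit vector $e$, let $\pi_0=\mathbb P(\langle z^1,e\rangle>1/2)$. By rotation invariance, $\pi_0$ does not depend on $e$. It is positive because $0.9$ times any orthogonal matrix is interior to $\mathcal Z$.

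From now on $N=2$. We call a sample **two-sided** if $A(Y)=\{1,2\}$, and **one-sided** otherwise.

## 3 A flat ridge

Fix any $\eta\in(0,1)$ and take $\gamma=1/2$. Define

$$f(x)=\sigma x_1+\max\{ax_n,-bx_n\},\tag{5}$$

where

$$a=1+\varepsilon,\quad b=1-\varepsilon,\quad \varepsilon=\frac1{100n^2},\quad \sigma=\sqrt{\frac{\eta+1/4}{1-\eta}}.$$

This function is unbounded below and has no stationary point. Its two pieces are affine, so their simplex gradients are exact.

A two-sided sample gives $d=-\sigma e_1$, for which $t=1$ is accepted and $v=x_n$ is unchanged. For a one-sided sample, the active function satisfies the inequality in (2) for every $t$. Writing out that inequality for the other function shows that (2) is equivalent to $c_\pm t<|v|$. Here the sign is that of $v$, and

$$c_\pm=\frac{ab+\eta(1\pm\varepsilon)^2-(1-\eta)\sigma^2}{a+b}=\frac38\pm\eta\varepsilon-\frac{(1-\eta)\varepsilon^2}{2}.$$

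In particular, $|c_\pm-3/8|\le\varepsilon\le1/400$. Let $t(v)$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $c_\pm t<|v|$. A one-sided step sends $v$ to

$$\Phi(v)=\begin{cases}v-a\,t(v),&v>0,\\ v+b\,t(v),&v<0.\end{cases}$$

The next lemma shows that these steps are summable, yet decay more slowly than the radius.

**Lemma 3.1** *For all $v_0$ outside a countable set, the orbit $v_{j+1}=\Phi(v_j)$ avoids $0$, and the numbers $t_j=t(v_j)$ satisfy*

$$\sum_jt_j<\infty,\qquad 3|v_j|>t_j\ge c\,e^{-17\varepsilon j}\quad\text{for some }c=c(v_0)>0.$$

*Proof* The map $\Phi$ is a translation on each of countably many intervals, so preimages of countable sets are countable. We may therefore discard the orbits that meet $0$. The inequality $3|v_j|>t_j$ follows from $c_\pm>1/3$.

If $|v|>2c_\pm$, then $t(v)=1$. The step either reduces $|v|$ by at least $b$, or changes its sign and gives $|\Phi(v)|\le\frac14+3\varepsilon$. So the orbit reaches a point with $|v|\le2c_\pm$, at which $c_\pm<|v|/t(v)\le2c_\pm$. From such a point the sign changes, and

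$$\tfrac14-3\varepsilon\le|\Phi(v)|/t(v)\le\tfrac58+2\varepsilon .$$

From then on the signs alternate and $t_{j+1}\in\{t_j,t_j/2\}$.

If the step is always halved from some index $j$ on, then the orbit tends to $0$, so $v_j$ is determined by its sign and by $t_j$. This excludes only countably many $v_0$. Every other orbit has two consecutive steps of equal length $t$ in the alternating regime. If they start from $v<0$, they lead to $v-2\varepsilon t$, which accepts $t$ again. We may thus assume that they start from $v>0$.

Each pair of steps of length $t$ lowers the positive point by $2\varepsilon t$. The negative points grow in modulus, so they continue to accept $t$. The pairs therefore continue until the first positive point $v'\le c_+t$, and $|v'/t-\frac38|\le3\varepsilon$.

The next step has length $t/2$ and leads to $v''$ with $|v''/t+\frac18|\le\frac72\varepsilon$. As $|v''|<c_-t/2$, the following step has length $t/4$. It leads to $v'''$ with

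$$\left|\frac{v'''}{t/4}-\frac12\right|\le15\varepsilon .$$

From $v'''$, two steps of length $t/4$ are taken, and the argument repeats with $t/4$ in place of $t$.

In each repetition, the ratio of the positive point to the step length falls from within $15\varepsilon$ of $\frac12$ to within $3\varepsilon$ of $\frac38$, ending at most at $c_+$. It falls by $2\varepsilon$ for every two steps. A repetition thus takes at least $(\frac18-16\varepsilon)/\varepsilon\ge1/(12\varepsilon)$ steps and at most $1/\varepsilon$ steps, and it divides the step length by $4$. Since $12\log4<17$, both claims follow. □

**Theorem 3.2** *Apply RAGS to (5) with $\gamma=1/2$ and any $\Delta^0,\mu^0,\theta$. If $x^0$ lies outside a certain countable union of hyperplanes, then with probability one $x^k$ converges to a nonstationary point.*

*Proof* Let $v_0=x^0_n$ be as in Lemma 3.1. No line search fails, and $|d^k|\ge\sigma$. A null step therefore requires $\Delta^k>\mu^0\sigma$. Hence there are finitely many null steps, and (4) holds.

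For each $k$ we have $x^k_n=v_j$ for some $j\le k$, so $|x^k_n|\ge\frac c3e^{-17\varepsilon k}$. Since $17\varepsilon<\omega$, almost surely $\Delta^k<|x^k_n|$ for all large $k$. Thus only finitely many samples are two-sided. The remaining steps have finite total length, so $x^k$ converges. No point is stationary. □

*Remark 3.3* The failure survives several changes.

- The proof also applies to the regular radius test of [6], which uses a vector at least as long as $d^k$.
- A positive minimum step length does not help. It eventually freezes $x^k_n$ at a nonzero value, while $\Delta^k\to0$.
- The points evaluated in a run almost surely form a bounded set. So RAGS also jams on the function $\max\{f,-R\}$, which is bounded below, with probability tending to one as $R\to\infty$.
- The implementation in [6] moves to the best sample point when it is at least as good as the line search point. This never happens if $\Delta^k\le c't_k$ for all $k$, with $c'$ sufficiently small. By Lemmas 2.1 and 3.1, that event has probability tending to one as $\Delta^0\to0$, and on it the iterates jam.

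## 4 Curved ridges

**Assumption 4.1** The functions $f_1,f_2$ are convex and $\mathcal C^3$, and $f_1(0)=f_2(0)=0$. With $w=f_1-f_2$, the following hold.

1. The vector $\nu=\nabla w(0)$ is nonzero. There are $\lambda_1,\lambda_2>0$ with sum $1$ such that $\ell=\lambda_1f_1+\lambda_2f_2$ has $\nabla\ell(0)=0$.
2. Let $P$ be the orthogonal projection onto $\nu^\perp$. The reduced Hessian $H=P\nabla^2\ell(0)|_{\nu^\perp}$ is positive definite, with extreme eigenvalues $\kappa_-\le\kappa_+$.
3. The matrix $Q=\nabla^2w(0)$ is positive or negative definite on $\nu^\perp$.

Conditions 1 and 2 are the usual second-order sufficient conditions. They make $0$ the unique minimizer of $f$, with $f(x)\ge c|x|^2$ nearby. Condition 3 says that the ridge $\{w=0\}$ is strictly curved. Note that $\nabla f_1(0)=\lambda_2\nu$ and $\nabla f_2(0)=-\lambda_1\nu$. Define

$$h=f-\ell=\max\{\lambda_2w,-\lambda_1w\},\qquad \beta_1=\lambda_1+\eta\lambda_2,\qquad\beta_2=\lambda_2+\eta\lambda_1 .$$

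We apply RAGS to $\tau f$, where $0<\tau\le\tau_0$. It is convenient to keep $g_i$ and $d$ for the quantities computed from $f$. Then (2) is unchanged, the trial steps are $\tau,\tau\gamma,\tau\gamma^2,\dots$, and $\mu^k$ is replaced by $\tau\mu^k$ in Step 2.

The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $f_1,f_2,n,\eta,\gamma,\theta,\mu^0$ unless stated otherwise. We first fix a small $\zeta>0$, and then small $\tau_0,\varepsilon_0>0$, depending on the same data. Starting points are taken from the open wedge

$$\Omega_\tau=\{x:\ |x|<\varepsilon_0\tau,\ \ |w(x)|<\varepsilon_0|x|\}.$$

An iteration that passes the radius test is a **crossing step** if its sample is one-sided, and a **ridge step** otherwise. The ridge steps occur at iterations $k_1<k_2<\cdots$, with $k_{j+1}=\infty$ if $k_j$ is the last.

### 4.1 Crossing steps and ridge steps

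The two kinds of step parallel the normal and tangent steps of [4]. For symmetric affine pieces, the computation in the first lemma appears in [1, Lemma 4].

**Lemma 4.2** *Suppose $|x|+\Delta\le\zeta$ and $A(Y)=\{i\}$. Then $d=-\nabla f_i(0)+O(|x|+\Delta)$. If also $h(x)\le\zeta\tau$, then a trial step $t$ satisfies (2) exactly when $t<t^*$, where*

$$t^*=\frac{h(x)}{\beta_i|\nabla f_i(0)|^2}\bigl(1+O(|x|+\Delta)\bigr)<\gamma\tau .\tag{6}$$

*The accepted step has $s=t/t^*\in[\gamma,1)$, and $x^+=x+td$ satisfies*

$$\frac{w(x^+)}{w(x)}=1-\frac s{\beta_i}+O(|x|+\Delta),\tag{7}$$

$$\frac{h(x^+)}{h(x)}\le\max\Bigl\{1-\frac s{\beta_i},\,(1-\eta)s\Bigr\}+O(|x|+\Delta)\le1-c.\tag{8}$$

*Proof* By symmetry, take $i=1$. The first claim follows from $d=-g_1$. By (3), $f_1$ satisfies the inequality in (2) for all $0<t\le\tau$. The condition on $f_2$ is $\phi(t)<0$, where

$$\phi(t)=f_2(x+td)-f_1(x)+\eta t|d|^2 .$$

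This function is convex, with $\phi(0)=-w(x)<0$ and $\phi'(t)=\beta_1\lambda_2|\nu|^2+O(|x|+\Delta+t)$. So it is increasing for $t\geq 0$, and its positive zero $t^*=O(w(x))$ satisfies (6).

Next, $w(x^+)=w(x)-t\lambda_2|\nu|^2(1+O(|x|+\Delta))$, which gives (7). Up to the same error, $h(x^+)/h(x)$ is the larger of $1-s/\beta_1$ and

$$\frac{\lambda_1}{\lambda_2}\Bigl(\frac s{\beta_1}-1\Bigr)\le s\,\frac{\lambda_1(1-\beta_1)}{\lambda_2\beta_1}=s\,\frac{\lambda_1(1-\eta)}{\beta_1}\le(1-\eta)s .$$

This proves (8). □

For $x$ near $0$, let $D(x)$ be the projection of $-\nabla\ell(x)$ onto $\nabla w(x)^\perp$. This is the ridge direction that exact gradients would give.

**Lemma 4.3** *Suppose $|x|+\Delta\le\zeta$ and the sample is two-sided. Then $h(x)\le C\Delta$ and*

$$x-Px=O(|x|^2+\Delta),\qquad d=D(x)+O(\Delta)=-HPx+O(|x|^2+\Delta),\tag{9}$$

$$w(x+\tau d)=\tfrac12\tau^2\langle QHPx,HPx\rangle+O(|x|^3+\Delta).\tag{10}$$

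*In particular, $|d|\asymp|Px|\asymp|x|$ if $\Delta\le\zeta|x|$.*

*Proof* The function $w$ vanishes within distance $\Delta$ of $x$, so $w(x)=O(\Delta)$. The estimate of $x-Px$ follows from $\langle\nu,x\rangle=w(x)+O(|x|^2)$.

Put $g=\lambda_1g_1+\lambda_2g_2=\nabla\ell(x)+O(\Delta)$. The shortest vector on the line through $g_1$ and $g_2$ is the projection of $g$ onto $(g_1-g_2)^\perp$. It is within $|g|=O(\zeta)$ of $g$, so it lies on the segment $[g_1,g_2]$ and equals $-d$. Since $g_1-g_2=\nabla w(x)+O(\Delta)$, we obtain (9) and $\langle\nabla w(x),d\rangle=O(\Delta)$. Taylor's formula now gives (10). □

The next lemma holds for every sequence of samples. All it uses about Step 4 is that the radius does not increase.

**Lemma 4.4** *Let $x^0\in\Omega_\tau$ and $\Delta^0>0$.*

1. *No line search fails. At every crossing or ridge step, $|x^k|+\Delta^k\le C\sqrt\tau$. Crossing steps satisfy all hypotheses of Lemma 4.2. Ridge steps have $t^k=\tau$ and $\Delta^k\le C\tau|x^k|$.*
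2. *Up to the first ridge step, $|x^k|\ge|x^0|/2$. For $k_j\le k\le k_{j+1}$,*
$$|x^k-x^{k_j}|\le C\tau|x^{k_j}|,\qquad |x^k|\ge\tfrac12(1-C\tau)^j|x^0|.\tag{11}$$
3. *If there are finitely many ridge steps, then $x^k$ converges to a nonstationary point. Otherwise,*
$$Px^{k_{j+1}}=(I-\tau H)Px^{k_j}+\tau\,O(|x^{k_j}|^2+\Delta^{k_j}),\tag{12}$$
*so that $|Px^{k_{j+1}}|\le(1-\tau\kappa_-/2)|Px^{k_j}|$ and $x^k\to0$.*

*Proof* We have $f(x^k)\le f(x^0)\le C\tau$, so convexity and quadratic growth give $|x^k|\le C\sqrt\tau$. If the radius test is passed, then $\Delta\le\tau\mu^0|d|\le\tau\mu^0(C+K\Delta)$, whence $\Delta\le C\tau$.

At a ridge step, (9) and the test give $|d|\le C|x|$ and $\Delta\le C\tau|x|$. Both indices are in $A(Y)$, so (3) shows that $t=\tau$ is accepted once $\tau_0(K\mu^0+L/2)<1-\eta$. Moreover,

$$h(x^+)\le C\Delta+C\tau|d|\le C\tau|x|\le\zeta\tau .$$

The bound $h\le\zeta\tau$ also holds at $x^0$, and crossing steps preserve it by (8). This proves part 1.

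By (6) and (8), the crossing steps taken from a point $x$ until the next ridge step have total length at most $Ch(x)$. Before $k_1$ this is at most $C\varepsilon_0|x^0|\le|x^0|/2$. Between $k_j$ and $k_{j+1}$ it is at most $C\tau|x^{k_j}|$. This proves part 2. It also shows that, if there are finitely many ridge steps, then $x^k$ has a nonzero limit. Such a limit is nonstationary, because $f$ is convex with unique minimizer $0$.

Finally, crossing steps between $k_j$ and $k_{j+1}$ have $|Pd|=O(|x^{k_j}|)$, because $P\nabla f_i(0)=0$. Together they change $Px$ by $O(\tau|x^{k_j}|^2)$. Adding the ridge step and using (9) gives (12). The last assertions follow from part 1 and $|Px^{k_j}|\asymp|x^{k_j}|$. □

We now bring in Step 4.

**Lemma 4.5** *Let $x^0\in\Omega_\tau$. Almost surely $\Delta^k/|x^k|^4\to0$, there are finitely many null steps, and (4) holds. If moreover there are infinitely many ridge steps, then for large $j$*

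$$h(x^{k_j+1})\asymp\tau^2|x^{k_j}|^2,\tag{13}$$

$$(1-\tau\kappa_+)^{2j+o(j)}\le f(x^k)\le(1-\tau\kappa_-)^{2j-o(j)}\qquad(k_j<k\le k_{j+1}).\tag{14}$$

*Proof* Choose $\tau_0$ so that $(1-C\tau_0)^4>e^{-\omega'}$. The first claim follows from (11) and Lemma 2.1. By Lemmas 4.2 and 4.3, $|d^k|\ge c|x^k|$ for large $k$. Hence the radius test is eventually always passed, and (4) holds.

Estimate (13) follows from (10) and the definiteness of $Q$ and $H$. For $k_j<k\le k_{j+1}$, the identity $f=\ell+h$ and (8), (11), (13) give $f(x^k)\le C|x^{k_j}|^2$. Quadratic growth gives the reverse inequality. Now (14) follows from (12), whose error term is $o(|Px^{k_j}|)$. □

It remains to count the ridge steps. A **run** is an interval of iterations $[a,b)$ consisting of crossing steps. Its **gain** is

$$G(a,b)=\log\bigl(h(x^a)/h(x^b)\bigr).$$

Terms $o(b)$ below are uniform over all runs of a given realization. For $\rho>\omega$, define

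$$\alpha(\kappa,\rho)=\frac{2\log(1-\tau\kappa)}{\log(1-\omega/\rho)}>0 .$$

**Lemma 4.6** *Let $x^0\in\Omega_\tau$ and $\rho>0$. The following implications hold almost surely.*

1. *If $\rho>\omega$ and $G(a,b)\ge\rho(b-a)-o(b)$, then there are infinitely many ridge steps and $f(x^k)\le k^{-\alpha(\kappa_-,\rho)+o(1)}$.*
2. *If there are infinitely many ridge steps and $G(a,b)\le\rho(b-a)+o(b)$, then $\rho\ge\omega$. If in addition $\rho>\omega$, then $f(x^k)\ge k^{-\alpha(\kappa_+,\rho)-o(1)}$.*

*Proof* 1. Call iteration $k$ a **miss** if $|x^k|+\Delta^k\le\zeta$ and $|w(x^k)|\le|\nu|\Delta^k/4$, but the sample is one-sided. Under these two inequalities,

$$w(x^k+\Delta^kz^1)=w(x^k)+\Delta^k\langle\nu,z^1\rangle+O(\zeta\Delta^k).$$

So the conditional probability of a miss, given the past, is at most $1-\pi_0$. By the Borel–Cantelli lemma, for all large $b$, one of the $\lceil\sqrt b\rceil$ iterations before $b$ is not a miss.

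For large $b$, a run $[a,b)$ of length at least $\lceil\sqrt b\rceil$ therefore contains an index $k\ge b-\lceil\sqrt b\rceil$ with $h(x^k)\ge c\Delta^k$. By (4), $G(a,k)\le\omega b+o(b)$. The hypothesis gives

$$\rho(b-a)\le\omega b+o(b),$$

and shorter runs satisfy this trivially. Since $\rho>\omega$, no run continues forever, and $\liminf k_j/k_{j+1}\ge1-\omega/\rho$. Hence $\log k_{j+1}\le(j+o(j))\,|\log(1-\omega/\rho)|$. Substitute this in (14).

2. Apply the hypothesis to the run $[k_j+1,k_{j+1})$. By (4), (13) and $h(x^{k_{j+1}})\le C\Delta^{k_{j+1}}$,

$$\omega k_{j+1}+2\log|x^{k_j}|\le\rho(k_{j+1}-k_j)+o(k_{j+1}).\tag{15}$$

Eventually $2\log|x^{k_j}|\ge\frac12\log\Delta^{k_j}$, so the left side is at least $(\omega/2-o(1))k_{j+1}$. Thus $k_j$ grows at least geometrically. By (11), $\log|x^{k_j}|=O(j)=o(k_j)$.

Now (15) gives $\limsup k_j/k_{j+1}\le1-\omega/\rho$, which forces $\rho\ge\omega$. If $\rho>\omega$, then $\log k_j\ge(j-o(j))\,|\log(1-\omega/\rho)|$, and (14) completes the proof. □

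### 4.2 Convergence—fine backtracking

If $\gamma>\max\{\beta_1,\beta_2\}$, then by (7) every crossing step overshoots the ridge by a definite fraction. For $s\in[\gamma,1]$, put

$$\rho(s)=-\frac12\log\Bigl[\Bigl(\frac s{\beta_1}-1\Bigr)\Bigl(\frac s{\beta_2}-1\Bigr)\Bigr].$$

This function is decreasing. It is positive, since $e^{-2\rho(1)}=(1-\eta)^2\lambda_1\lambda_2/(\beta_1\beta_2)<1$.

**Theorem 4.7** *Let Assumption 4.1 hold and let $\gamma>\max\{\beta_1,\beta_2\}$. There are $\tau_0,\varepsilon_0>0$ with the following property. Apply RAGS to $\tau f$ with $0<\tau\le\tau_0$, $x^0\in\Omega_\tau$ and any $\Delta^0>0$.*

1. *If $1/n^2>\rho(\gamma)$, then almost surely $x^k$ converges to a nonstationary point.*
2. *If $1/n^2<\rho(1)$, then almost surely $x^k\to0$ and*
$$k^{-\alpha(\kappa_+,\rho(\gamma))-o(1)}\le f(x^k)\le k^{-\alpha(\kappa_-,\rho(1))+o(1)}.$$

*Proof* By (7), the sides alternate along a run, and a step from side $i$ changes $\log|w|$ by $\log(s/\beta_i-1)+O(|x|+\Delta)$. Pairing consecutive steps and using $h\asymp|w|$, we get

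$$\rho(1)(b-a)-E\le G(a,b)\le\rho(\gamma)(b-a)+E,\qquad E=C+C\sum_{k=a}^{b-1}(|x^k|+\Delta^k).$$

If there are infinitely many ridge steps, then $x^k\to0$ and $E=o(b)$. In case 1 this contradicts Lemma 4.6(2). So there are finitely many ridge steps, and Lemma 4.4(3) applies.

In case 2, Lemma 4.4(1) gives $E\le C+C\sqrt{\tau_0}\,(b-a)$. For small $\tau_0$, Lemma 4.6(1) therefore applies with some $\rho\in(\omega,\rho(1))$, and there are infinitely many ridge steps. Hence $E=o(b)$. Apply Lemma 4.6(1) with $\rho(1)$ and Lemma 4.6(2) with $\rho(\gamma)$. □

*Example 4.8* Consider the strongly convex function

$$f(x)=\max\bigl\{\tfrac32|x|^2+x_n,\ \tfrac12|x|^2-x_n\bigr\},$$

for which $\lambda_1=\lambda_2=\frac12$ and $\kappa_\pm=2$. Take $\eta=0.1$, as in [6], and $\gamma=0.99$. Then $\rho(1)=\log\frac{11}9\approx0.201$ and $\rho(\gamma)=\log\frac54\approx0.223$. In the setting of the theorem, RAGS jams when $n=2$ and converges at a power law for every $n\ge3$. For $n=3$, the two exponents lie between $2.47$ and $2.91$ times $|\log(1-2\tau)|$.

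The gap between $\rho(1)$ and $\rho(\gamma)$ reflects the unknown position of $t^*$ in the grid of trial steps. A random shift of the grid removes it.

**Corollary 4.9** *In the setting of Theorem 4.7, replace the trial steps of Step 3 by $1,\gamma^V,\gamma^{V+1},\gamma^{V+2},\dots$, where $V$ is drawn independently and uniformly from $[0,1]$ at each iteration. Put $\bar\rho=\int_0^1\rho(\gamma^v)\,dv$. For sufficiently small $\tau_0$, the theorem holds with both $\rho(1)$ and $\rho(\gamma)$ replaced by $\bar\rho$. In particular, RAGS almost surely jams if $n^2\bar\rho<1$. If $n^2\bar\rho>1$ and $H=\kappa I$, then almost surely*

$$\lim_{k\to\infty}\frac{\log f(x^k)}{\log k}=-\,\frac{2\log(1-\tau\kappa)}{\log\bigl(1-1/(n^2\bar\rho)\bigr)} .$$

*Proof* The preceding lemmas are unaffected. At a crossing step from side $i$, conditionally on the past and on the sample, $s=\gamma^{V'}$ with $V'$ uniform on $[0,1]$. The variable $-\log(s/\beta_i-1)$ is bounded and has conditional mean

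$$m_i=-\int_0^1\log(\gamma^v/\beta_i-1)\,dv .$$

By the strong law for bounded martingale differences [5], the deviations from these means sum to $o(b)$, uniformly over subintervals of $[0,b)$. The sides alternate, and $(m_1+m_2)/2=\bar\rho$. Hence $|G(a,b)-\bar\rho(b-a)|\le E+o(b)$, and the proof of Theorem 4.7 applies. □

### 4.3 Convergence—step halving

The common choice $\gamma=1/2$ is not covered above, because $\beta_1+\beta_2=1+\eta$. We first show that it never jams in the present setting.

**Theorem 4.10** *Let Assumption 4.1 hold and let $\gamma=1/2$. Apply RAGS to $\tau f$ with $0<\tau\le\tau_0$, $x^0\in\Omega_\tau$ and any $\Delta^0>0$. Then almost surely $x^k\to0$ and*

$$f(x^k)\le k^{-\alpha(\kappa_-,\frac12\log2)+o(1)} .$$

*Proof* For $s\ge\frac12$ we have $1-s/\beta_i\le(2-1/\beta_i)s$, and $2-1/\beta_i<1$. So (8) gives $h(x^+)\le(1-c)s\,h(x)$. As $h$ decreases along a run, (6) shows that at the next visit to the same side in that run, the threshold is below $st^*=t$. The step length at that visit is therefore at most $t/2$.

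One side is visited at least $(b-a)/2$ times in a run $[a,b)$, and $t\asymp h$. Hence $G(a,b)\ge\frac12(b-a)\log2-C$. Since $\frac12\log2>\frac14\ge\omega$, Lemma 4.6(1) applies. □

A lower bound is harder, because a crossing step may now land very close to the ridge by accident. In the plane, we show that two consecutive short runs confine $\tau$ to a set of very small measure.

**Theorem 4.11** *Let Assumption 4.1 hold with $n=2$, and let $\gamma\in(0,1)$. For Lebesgue-almost every $\tau\in(0,\tau_0]$ there is $M<\infty$ with the following property. For every $x^0\in\Omega_\tau$ and $\Delta^0>0$, RAGS applied to $\tau f$ almost surely satisfies*

$$f(x^k)\ge k^{-M}\quad\text{for all large }k .$$

*Proof* It suffices to treat $\tau\in[\tau_1,\tau_0]$ for a fixed $\tau_1>0$, on which constants may now depend. Let $e$ be a unit vector spanning $\nu^\perp$. Write $H=\kappa$ and $\chi=\langle Qe,e\rangle\ne0$.

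*Step 1: Counting short runs.* Record a crossing step from side $i$ with $t=\tau\gamma^m$ as the letter $(i,m)$. Given an integer $p$, the *word* of a run lists the letters of its steps taken from points with $h>e^{-p}$. The omitted steps come last and have total length $O(e^{-p})$.

Along the word, the integers $\lfloor-\log h\rfloor$ are nondecreasing and lie in $[0,p]$. By (6), each of them leaves at most $C$ possibilities for its letter, uniformly in $\tau$. So all words of length at most $\delta p$ belong to a set $\mathcal W_p$, independent of $\tau$, with

$$|\mathcal W_p|\le\sum_{0\le l\le\delta p}\binom{p+l}{l}C^l .$$

Fix $\delta>0$ so small that $|\mathcal W_p|\le e^{p/8}$ for large $p$.

*Step 2: An exact model.* A *model cycle* applies the map $x\mapsto x+\tau D(x)$, followed by the maps $x\mapsto x-\tau\gamma^m\nabla f_i(x)$ listed in a word. For small $\varepsilon>0$, use the local coordinates

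$$U=\langle e,x\rangle/\varepsilon,\qquad W=w(x)/\varepsilon^2 .$$

All limits below are taken as $\varepsilon\to0$, in the $\mathcal C^1$ norm on bounded sets of $(U,W,\tau)$. We have $x/\varepsilon\to Ue$ and $D(x)/\varepsilon\to-\kappa Ue$. Since $\langle\nabla w,D\rangle=0$,

$$w(x+\tau D)-w(x)=\tau^2\int_0^1(1-r)\langle\nabla^2w(x+r\tau D)D,D\rangle\,dr .$$

As $w\in\mathcal C^3$, the first map of the cycle converges to

$$(U,W)\mapsto\bigl((1-\tau\kappa)U,\ W+\tfrac12\chi\kappa^2\tau^2U^2\bigr).$$

For a letter $(i,m)$, put $\xi=\gamma^m/\varepsilon^2$. Its map changes $U$ by $-\tau\xi\varepsilon\langle e,\nabla f_i(x)\rangle$, and changes $W$ by

$$-\tau\xi\int_0^1\bigl\langle\nabla w\bigl(x-r\tau\gamma^m\nabla f_i(x)\bigr),\nabla f_i(x)\bigr\rangle\,dr .$$

For bounded $\xi$, this map is within $O(\xi\varepsilon)$, in the $\mathcal C^1$ norm, of translation of $W$ by $-\tau\xi\langle\nu,\nabla f_i(0)\rangle$.

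Call a word *admissible* at scale $\varepsilon$ if $\sum\xi\le C_1$, with $C_1$ chosen in Step 4. The Jacobians of its partial compositions are bounded by $\prod(1+C\xi)\le e^{CC_1}$. So its composite map is within $O(\varepsilon)$, in the $\mathcal C^1$ norm, of $(U,W)\mapsto(U,W+\tau S)$. Here $S$ is bounded and depends only on the word and $\varepsilon$.

Start from $(U,0)$ and apply two model cycles with admissible words. Let $W_1,W_2$ be the values of $W$ at their ends. Uniformly in the words,

$$\frac{(W_1,\ W_2-W_1)}{\tau}=(S_1,S_2)+\tfrac12\chi\kappa^2\tau U^2\bigl(1,(1-\tau\kappa)^2\bigr)+o(1)\tag{16}$$

in $\mathcal C^1$ on each of the two rectangles $1\le\pm U\le2$, $\tau_1\le\tau\le\tau_0$.

The middle term has a Lipschitz inverse on each rectangle: the ratio of its components determines $\tau$, and its first component then determines $|U|$. A sufficiently small $\mathcal C^1$ perturbation preserves this property. So for $\varepsilon\le\varepsilon_1$, the map (16) has a uniformly Lipschitz inverse on each rectangle.

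*Step 3: The exceptional set.* Let $\mathcal E_p$ be the set of $\tau\in[\tau_1,\tau_0]$ for which

$$|W_1|,\ |W_2|\le C_2e^{-p}/\varepsilon^2$$

for some power of two $\varepsilon\in[e^{-p/4},\varepsilon_1]$, some $1\le|U|\le2$, and some pair of admissible words in $\mathcal W_p$. The constant $C_2$ is also chosen in Step 4.

For fixed $\varepsilon$, words and sign of $U$, Step 2 confines $\tau$ to an interval of length $O(e^{-p/2})$. Hence $\mathcal E_p$ has measure $O(p\,e^{p/4}e^{-p/2})$, which is summable in $p$. Almost every $\tau$ therefore belongs to only finitely many $\mathcal E_p$. Fix such a $\tau$.

*Step 4: The actual iterates.* If there are finitely many ridge steps, then $f(x^k)$ is bounded away from zero. Otherwise, take $j$ large. Choose an integer $p$ and a power of two $\varepsilon$ with

$$e^{-p-1}<\Delta^{k_j}\le e^{-p},\qquad \varepsilon\le|\langle e,x^{k_j}\rangle|<2\varepsilon .$$

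By Lemmas 4.4 and 4.5, $e^{-p/4}\le\varepsilon\le\varepsilon_1$. By (6), (8) and (13), the words of the runs following $k_j$ and $k_{j+1}$ are admissible for a suitable constant $C_1$.

Start the model at the point of the ridge with the same coordinate $U$ as $x^{k_j}$. This point is within $O(e^{-p})$ of $x^{k_j}$. Each computed direction is within $O(e^{-p})$ of the corresponding exact Lipschitz vector field, and the sum of the step lengths is bounded. The omitted steps contribute $O(e^{-p})$. By the discrete Gronwall inequality, the two model cycles end within $O(e^{-p})$ of $x^{k_{j+1}}$ and $x^{k_{j+2}}$. At these two points $w=O(e^{-p})$, by Lemma 4.3. The inequalities of Step 3 thus hold for a suitable constant $C_2$.

As $\tau\notin\mathcal E_p$, one of the two words has length greater than $\delta p$. By (4),

$$k_{j+2}-k_j>\delta p\ge\tfrac12\delta\omega k_j$$

for all large $j$. So there are at most $C\log k$ ridge steps before iteration $k$, for large $k$. The theorem follows from (11) and quadratic growth. □

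## 5 Deleting the radius update

To confirm that Step 4 is responsible, we replace it by $\Delta^{k+1}=\Delta^k$ and change nothing else. The outcome is what the gradient sampling theory of [7, 9] would suggest.

**Proposition 5.1** *With this modification, the following hold almost surely.*

1. *On the function (5), with $\gamma=1/2$ and any starting point, $f(x^k)\to-\infty$.*
2. *On $\tau f$ under Assumption 4.1, with any $\gamma$, with $0<\tau\le\tau_0$ and with $x^0\in\Omega_\tau$, the iterates converge R-linearly to $0$.*

*Proof* 1. As before, there are finitely many null steps, so $\Delta^k$ is eventually constant. If $f(x^k)$ is bounded below, then (2) gives $t^k\to0$. Hence all late samples are one-sided, and $x^k_n\to0$. But whenever $|x^k_n|\le\Delta^k/4$, the sample is two-sided with conditional probability at least $\pi_0$. So this event has probability zero.

2. Lemma 4.4 remains valid, as does the bound $1-\pi_0$ on the conditional probability of a miss. Recall that $|d^k|\ge c|x^k|$ whenever $\Delta^k\le\zeta|x^k|$.

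Suppose there are finitely many ridge steps. Then $|x^k|$ is bounded away from zero, so there are finitely many null steps. The radius is eventually constant and $h(x^k)\to0$, so all late iterations are misses. This has probability zero.

Between $k_j$ and $k_{j+1}$ we have $\Delta^k\le C\tau|x^k|$. A null step there gives

$$c\tau|x^k|\le\Delta^{k+1}<\theta\Delta^k .$$

So there are at most $C$ null steps in this interval, and $\Delta^{k_{j+1}}\ge c\Delta^{k_j}$. Since $|Px^{k_j}|$ decreases to zero, we also have

$$\Delta^{k_j}\ge\min\{\Delta^{k_1},c\tau|x^{k_j}|\}\ge|x^{k_j}|^2$$

for large $j$. Then (10) gives $h(x^{k_j+1})\le C\Delta^{k_j}$. By (8), all but at most $C$ of the iterations between $k_j$ and $k_{j+1}$ are misses.

By the strong law for bounded martingale differences, at most $(1-\pi_0)k+o(k)$ of the first $k$ iterations are misses. Hence at least $ck$ of them are ridge steps, for large $k$. Lemma 4.4(3) and (11) give R-linear convergence. □

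## 6 Conclusion

Resetting the radius to that of the sample imposes the schedule $\Delta^k\approx e^{-k/n^2}$ on RAGS, whatever progress is being made. The algorithm can follow a ridge only while its zigzag keeps up with this schedule. On our flat ridge, the zigzag is too slow and the method jams. On curved ridges, under the scaling and starting conditions of Sect. 4, the zigzag must be repeated after every ridge step, which leads to jamming or a power law in the cases treated. Changing the radius only when the radius test fails removes these effects.

Several questions remain. Our lower bound for step halving is restricted to the plane and to almost every scaling, and it does not identify the exponent. We have not treated the critical case $n^2\bar\rho=1$, objectives that are not scaled down, or ridges formed by three or more functions. Finally, the results are asymptotic and assume exact arithmetic; we have not tested whether they explain any of the low-accuracy runs reported in [6].
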